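# Deciding Horn Rewritability of $\mathcal{SROI}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Horn rewriting of an ontology is a Horn ontology that is consistent with exactly the same datasets. We show that it is decidable whether a $\mathcal{SROI}$ ontology has a rewriting in Horn-$\mathcal{SROIQ}$. As in OWL, unique names are not assumed and datasets may contain equalities. We also give a complete rewriting algorithm: its output is a rewriting whenever any Horn-$\mathcal{SROIQ}$ ontology is one. Known criteria do not settle this problem, because derived equalities place Horn-$\mathcal{SROIQ}$ rewritability strictly between monadic Datalog and Datalog rewritability. Finally, we show that no terminating algorithm of this kind exists for $\mathcal{ALC}$ with qualified at-most-one restrictions. For that logic, the size of a smallest Horn rewriting has no computable bound.

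## 1 Introduction

Ontologies are often checked for consistency against datasets much larger than themselves. For description logics (DLs) with disjunction, this task is intractable in the size of the data. For Horn DLs it is polynomial, even for Horn-$\mathcal{SROIQ}$, the Horn fragment of the logic underlying OWL 2 [Ortiz et al., 2011]. It is therefore natural to ask when the disjunctions in an ontology can be compiled away.

Kaminski and Cuenca Grau [2015] formalised this question as *Horn rewritability*: is there a Horn ontology that is equisatisfiable with a given one over every dataset? Assuming PTime ≠ NP, they showed the problem to be undecidable for $\mathcal{ALCF}$, which in their terminology has qualified at-most-one restrictions. They then introduced *markability*, a tractable sufficient condition, and proposed to look for weaker ones. This leaves two basic questions. Which ontologies have a Horn rewriting? Can one algorithm rewrite all of them?

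If the target is Horn-$\mathcal{ALC}$, the answers for $\mathcal{SHI}$ ontologies follow from constraint satisfaction: a rewriting exists exactly when arc consistency solves an associated constraint problem [Feder and Vardi, 1998; Bienvenu et al., 2014]. Horn-$\mathcal{SROIQ}$ is more powerful. It can merge individuals and then detect the loops that result, so it can recognise some arbitrarily long cycles in the data. It can express 2-colourability, for instance, but it cannot express all constraint problems solvable in Datalog.

In this paper we answer both questions with Horn-$\mathcal{SROIQ}$ as the target and $\mathcal{SROI}$, that is, $\mathcal{SROIQ}$ without number restrictions, as the source. The main results are stated in Section 3.

In Section 4, we associate a *canonical* Horn ontology with every $\mathcal{SROI}$ ontology. It interleaves arc consistency with the merging of individuals that are forced to behave alike.

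In Section 5, we prove that the canonical ontology is a rewriting whenever there is any. We also characterise this situation by finite certificates, which we call *selections*. Section 6 turns the characterisation into a decision procedure that runs in 3NExpTime, and in 2NExpTime in the absence of role chains.

In Section 7, we show that these results fail for $\mathcal{ALCF}$. For every target between Horn-$\mathcal{ALCF}$ and Horn-$\mathcal{SROIQ}$, rewritability is undecidable without any complexity assumption. Moreover, no terminating algorithm produces rewritings for all rewritable inputs, even if it may return anything on the other inputs.

Full proofs are given in the appendix.

## 2 Preliminaries

We use the standard semantics of $\mathcal{SROIQ}$ [Horrocks et al., 2006], without the unique name assumption.

**Ontologies.** A *role* is a role name or its inverse. The universal role $U$ is treated separately. An *ontology* is a finite set of axioms from Table 1. It must satisfy the usual restrictions: the axioms T5 are regular, and the roles in T6, T7, T9 and T10 are simple.

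| | | | |
|---|---|---|---|
| T1 | $A_1\sqcap\dots\sqcap A_n\sqsubseteq C_1\sqcup\dots\sqcup C_m$ | T7 | $A\sqsubseteq{\ge}n\,R.A'$ |
| T2 | $\exists R.A\sqsubseteq C$ | T8 | $A\sqsubseteq\{o\}$, $\ \{o\}\sqsubseteq C$ |
| T3 | $A\sqsubseteq\exists R.A'$ | T9 | $A\sqsubseteq\exists R.\mathsf{Self}$, $\ \exists R.\mathsf{Self}\sqsubseteq C$ |
| T4 | $A\sqsubseteq\forall R.C$ | T10 | $\mathsf{Disj}(R,R')$ |
| T5 | $R_1\circ\dots\circ R_n\sqsubseteq R$ | T11 | $\exists U.A\sqsubseteq C$ |
| T6 | $A\sqsubseteq{\le}1\,R.A'$ | | |

*Table 1: Normalised axioms. Each $A$ is a concept name or $\top$, and each $C$ is a concept name or $\bot$.*

An ontology is in $\mathcal{SROI}$ if it has no axioms T6 or T7. It is *Horn*, or in Horn-$\mathcal{SROIQ}$, if $m\le1$ in every axiom T1. Following Kaminski and Cuenca Grau, $\mathcal{ALCF}$ allows T1–T4 and T6 without inverse roles. Note that $\exists R^-.A\sqsubseteq C$ is equivalent to $A\sqsubseteq\forall R.C$. Like all Horn theories, Horn ontologies are preserved under direct products of models.

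An ontology is *chain-free* if $n=1$ in every axiom T5. We use the standard elimination of role chains by automata [Demri and de Nivelle, 2005; Kazakov, 2008]. It computes a chain-free ontology of at most exponential size that is equisatisfiable with the input over every dataset avoiding the new concept names. It adds no individuals, disjunctions or number restrictions.

**Datasets.** Let $\Sigma$ be a finite set of concept and role names. The *$\Sigma$-roles* are the role names in $\Sigma$ and their inverses. A *$\Sigma$-dataset* is a finite set of facts $A(a)$, $R(a,b)$ and $a\approx b$ with $A,R\in\Sigma$. In the context of an ontology $\mathcal O$, we view a dataset as a finite structure. Its elements are its own individuals and those of $\mathcal O$, modulo the asserted equalities. We write $\mathcal A\to\mathcal B$ if there is a homomorphism from $\mathcal A$ to $\mathcal B$.

## 3 Horn Rewritability

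**Definition 1.** An ontology $\mathcal H$ is a *$\Sigma$-rewriting* of $\mathcal O$ if $\mathcal O\cup\mathcal D$ and $\mathcal H\cup\mathcal D$ are equisatisfiable for every $\Sigma$-dataset $\mathcal D$. Individuals that occur in $\mathcal H$ but not in $\mathcal O$ may not occur in $\mathcal D$. We omit $\Sigma$ if it consists of all predicates of $\mathcal O$. ⋄

The last case is the one studied by Kaminski and Cuenca Grau. The parameter $\Sigma$ lets us hide the names introduced by normalisation. We often use the following consequence of the definition.

> (∗) If $\mathcal I$ is a model of a $\Sigma$-rewriting of $\mathcal O$, then every finite part of $\mathcal I$, written as a $\Sigma$-dataset, is satisfiable with $\mathcal O$.

Our running example $\mathcal O_{\rm ex}$ expresses 2-colourability:
$$\top\sqsubseteq A_0\sqcup A_1,\qquad A_0\sqcap A_1\sqsubseteq\bot,\qquad \exists E.A_0\sqsubseteq A_1,\qquad \exists E.A_1\sqsubseteq A_0 .$$
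It is not markable, yet it has the Horn rewriting
$$E\sqsubseteq F,\qquad E^-\sqsubseteq F,\qquad \top\sqsubseteq{\le}1\,F.\top,\qquad \exists F.\mathsf{Self}\sqsubseteq\bot,$$
$$A_0\sqcap A_1\sqsubseteq\bot,\qquad \exists F.A_0\sqsubseteq A_1,\qquad \exists F.A_1\sqsubseteq A_0 .$$
Indeed, functionality folds each nontrivial connected component onto a single edge if the component is bipartite, and onto a loop otherwise.

This effect is not available in smaller target logics. A finite structure has *tree duality* if arc consistency decides the existence of homomorphisms into it [Feder and Vardi, 1998].

**Proposition 2.** *Let $\mathcal O$ be a satisfiable $\mathcal{SHI}$ ontology. It has a Horn $\Sigma$-rewriting without axioms T9 and T10 iff it has one in Horn-$\mathcal{ALC}$. This holds iff the $\Sigma$-datasets satisfiable with $\mathcal O$ are those that map into some fixed finite structure with tree duality. The ontology $\mathcal O_{\rm ex}$ has no such rewriting.*

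Our main result covers the full target language.

**Theorem 3.** *Given a $\mathcal{SROI}$ ontology $\mathcal O$ and a signature $\Sigma$, it is decidable whether $\mathcal O$ has a $\Sigma$-rewriting in Horn-$\mathcal{SROIQ}$. Moreover, one can compute a Horn-$\mathcal{SROIQ}$ ontology $\mathsf{Hor}_\Sigma(\mathcal O)$ that is such a rewriting whenever one exists.*

Both statements fail in the presence of axioms T6.

**Theorem 4.** *Let $\mathcal L$ be a DL between $\mathcal{ALCF}$ and $\mathcal{SROIQ}$. The following hold for $\mathcal{ALCF}$ ontologies, even those with a single non-Horn axiom.*

1. *The existence of a Horn-$\mathcal L$ rewriting is undecidable.*
2. *No algorithm terminates on every input and returns a Horn-$\mathcal L$ rewriting whenever one exists.*
3. *No computable function bounds the size of a smallest Horn-$\mathcal L$ rewriting of a rewritable ontology.*

## 4 Templates and the Canonical Rewriting

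In this section and the next, we fix $\Sigma$ and a $\mathcal{SROI}$ ontology $\mathcal O$. We may assume that $\mathcal O$ is chain-free.

**Templates.** We first describe satisfiability by homomorphisms, adapting the type construction of Bienvenu et al. [2014]. Loops, nominals and disjoint roles need separate treatment.

Two distinct $\Sigma$-roles *conflict* if the axioms T5 and T10 of $\mathcal O$ entail that they are disjoint. A *clash* in a structure is a pair $(x,y)$, possibly with $x=y$, that belongs to two conflicting roles.

Let $\Sigma^\circ$ extend $\Sigma$ with unary predicates $R^\circ$ for the role names $R\in\Sigma$ and $o^\circ$ for the individuals $o$ of $\mathcal O$. We put $(R^-)^\circ=R^\circ$. An interpretation or dataset $\mathcal I$ yields a $\Sigma^\circ$-structure $\mathcal I^\circ$. In it, $R^\circ$ holds of the elements with an $R$-loop, and $o^\circ$ holds only of the element named $o$.

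**Definition 5.** An element $a$ of a $\Sigma^\circ$-structure is *thick* if it occurs in a clash, or if $(a,a)\in R$ and $a\notin R^\circ$ for some $R$. Otherwise it is *thin*. ⋄

Individuals mapped to the same thin element can safely be merged. This fails for thick elements. For example, the template for $\{\exists R.\mathsf{Self}\sqsubseteq\bot\}$ has a single element, but the two ends of an $R$-fact must remain distinct.

**Lemma 6.** *One can compute in doubly exponential time nonempty $\Sigma^\circ$-structures $\mathcal B_1,\dots,\mathcal B_k$, called templates, of exponential total size and with the following properties.*

*(a) $\mathcal O\cup\mathcal D$ is satisfiable iff $\mathcal D$ has no clash and $\mathcal D^\circ\to\mathcal B_i$ for some $i$.*

*(b) Every homomorphism $\mathcal B_i\to\mathcal B_j$ has $i=j$ and is an automorphism.*

*(c) In each $\mathcal B_i$: $a\in R^\circ$ implies $(a,a)\in R$; the sets $R^\circ$ and $R'^\circ$ are disjoint if $R$ and $R'$ conflict; and each $o^\circ$ consists of one thin element.*

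Let $\mathcal B$ be the disjoint union of the templates and $B$ its set of elements. We let $U$ relate any two elements of the same template. For $T\subseteq B$, we write $\exists R.T$ for the set of elements with an $R$-successor in $T$.

**Definition 7.** Let $\mathcal S$ be the least family of sets that contains $\emptyset$, $B$ and the unary relations of $\mathcal B$, and is closed under intersection and under $T\mapsto\exists R.T$, where $R$ is a $\Sigma$-role or $U$. A *domain* is a nonempty member of $\mathcal S$. Its *support* is the set of all $i$ such that it meets $\mathcal B_i$.

Let $S,T$ be domains and $R$ a $\Sigma$-role. If the projections of $\rho=R\cap(S\times T)$ are $S$ and $T$, then $\rho$ is a *link* from $S$ to $T$, *induced* by $R$.

- A link is a *map* if it is a function and all elements of $T$ are thin.
- A map is *reversible* if its inverse is a map, and *irreversible* otherwise.
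- A link is *loose* if neither it nor its inverse is a map. ⋄

The ontology $\mathcal O_{\rm ex}$ has one template, with thin elements $0,1$ and $E=\{(0,1),(1,0)\}$. Its domains are $\{0\}$, $\{1\}$ and $\{0,1\}$, and all its links are reversible maps.

**The canonical ontology.** We use a fresh concept name $X_S$ to record that an individual must take a value in $S$. Two neighbours reached from an individual by the same map must take the same thin value, so we merge them.

**Definition 8.** The ontology $\mathsf{Hor}_\Sigma(\mathcal O)$ consists of the following axioms, where $S,T$ range over $\mathcal S$ and predicates in subscripts denote their extensions in $\mathcal B$:

1. $\top\sqsubseteq X_B$, $\ X_\emptyset\sqsubseteq\bot$ and $X_S\sqcap X_T\sqsubseteq X_{S\cap T}$;
2. $A\sqsubseteq X_A$, $\ \exists R.\mathsf{Self}\sqsubseteq X_{R^\circ}$ and $\{o\}\sqsubseteq X_{o^\circ}$, for $A,R\in\Sigma$ and $o$ in $\mathcal O$;
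3. $\exists R.X_T\sqsubseteq X_{\exists R.T}$, for $R$ a $\Sigma$-role or $U$;
4. $\mathsf{Disj}(R,R')$, for conflicting $R,R'$;
5. for each map $f$ from $S$ to $T$, with a fresh role $F_f$: the axiom $X_S\sqsubseteq{\le}1\,F_f.X_T$, the axiom $R\sqsubseteq F_f$ for each $R$ inducing $f$, and the axiom $X_S\sqsubseteq\exists F_f.\mathsf{Self}$ if $f$ is an identity. ⋄

These axioms never require new elements, so they form a Datalog program with equality. For $\mathcal O_{\rm ex}$, item 5 produces the folding seen in Section 3.

## 5 Characterising Rewritable Ontologies

**Networks.** Suppose that the canonical ontology has been applied to a dataset without finding a contradiction. What remains is a constraint problem of the following form.

**Definition 9.** A *network* has a finite nonempty set of nodes $x$, labelled by domains $\lambda(x)$ with a common support. Its edges are triples $(x,\rho,y)$, where $\rho$ is a link from $\lambda(x)$ to $\lambda(y)$, and each edge comes with its inverse $(y,\rho^{-1},x)$. We require:

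- **(N1)** for each node $x$ and map $f$ there is at most one edge $(x,f,y)$;
- **(N2)** no edge carries an identity map, and no loop carries a map $f$ with $f=f^{-1}$.

A network is *simple* if it has no loops and at most one edge from any node to any other. A *solution* is a function $s$ from the nodes into a single template such that $s(x)\in\lambda(x)$ for all nodes and $(s(x),s(y))\in\rho$ for all edges $(x,\rho,y)$. ⋄

**Lemma 10.** *If $\mathcal O\cup\mathcal D$ is satisfiable, then so is $\mathsf{Hor}_\Sigma(\mathcal O)\cup\mathcal D$. The converse holds if every network has a solution.*

The central step is that no Horn rewriting can refute a simple network, whatever auxiliary roles, nominals or anonymous elements it uses. We prove this by building a model around the network. The elements of this model stand for sets of elements of another model.

**Lemma 11.** *If $\mathcal O$ has a Horn $\Sigma$-rewriting, then every simple network has a solution.*

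Two examples show how restrictive this is. First, take three disjoint, exhaustive colours with $A_i\sqsubseteq\forall E.A_{i+1\bmod3}$. The template is a directed triangle, and a directed 4-cycle is a simple network without a solution. Second, take the union of two copies of $\mathcal O_{\rm ex}$ over disjoint signatures. The template is $\{0,1\}^2$, the role $E$ induces a loose link on it, and a triangle of such links has no solution. Both ontologies have Datalog rewritings, which count path lengths modulo 3 or 2. Neither has a rewriting in Horn-$\mathcal{SROIQ}$.

**Selections.** There are infinitely many networks, so we need a finite test for their solvability. The classical test for tree duality chooses one value in each domain. This fails for $\mathcal O_{\rm ex}$, where both values of $\{0,1\}$ are needed. We therefore choose sets of values.

**Definition 12.** A *block* is a connected network whose edges all carry reversible maps. Let $I$ be the support of some domain. A *selection* for $I$ consists of a template $\mathcal B_j$ and, for each domain $S$ with support $I$, a nonempty set $\sigma(S)\subseteq S$ of elements of $\mathcal B_j$, such that the following hold.

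- **(S1)** $\sigma(S)\times\sigma(T)\subseteq\rho$ for every loose link $\rho$ from $S$ to $T$.
- **(S2)** Let $\mathcal K$ be a block with support $I$. For each node $x$ of $\mathcal K$ and each irreversible map $f$ from $\lambda(x)$ to a domain $T$, choose any value $c(x,f)\in\sigma(T)$. Then $\mathcal K$ has a solution $s$ with $s(x)\in\sigma(\lambda(x))$ for all $x$ and $f(s(x))=c(x,f)$ for all such pairs $(x,f)$. ⋄

For $\mathcal O_{\rm ex}$, every block is a single node or a single edge, and $\sigma(S)=S$ is a selection.

**Lemma 13.** *If every simple network has a solution, then every support has a selection. If every support has a selection, then every network has a solution.*

Lemmas 10, 11 and 13 together give our characterisation.

**Theorem 14.** *For a chain-free $\mathcal{SROI}$ ontology $\mathcal O$, the following are equivalent:*

1. *$\mathcal O$ has a $\Sigma$-rewriting in Horn-$\mathcal{SROIQ}$;*
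2. *every simple network has a solution;*
3. *every support has a selection;*
4. *every network has a solution;*
5. *$\mathsf{Hor}_\Sigma(\mathcal O)$ is a $\Sigma$-rewriting of $\mathcal O$.*

The theorem also shows that merging can help only if there is a map of order two, such as the exchange of colours in $\mathcal O_{\rm ex}$.

**Corollary 15.** *Suppose that every map $f$ with $f=f^{-1}$ is an identity. If $\mathcal O$ has a Horn $\Sigma$-rewriting, then items 1–4 of Definition 8 already form one.*

## 6 Complexity Results

Condition (S2) still ranges over infinitely many blocks. However, a solution of a block is determined by its value at one node. A violation is therefore witnessed by few paths, and these can be guessed one edge at a time.

**Lemma 16.** *Given the domains and links, one can check in time $2^{\mathrm{poly}(|B|)}$ whether a family of sets $\sigma(S)$ is a selection.*

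**Theorem 17.** *The existence of a $\Sigma$-rewriting in Horn-$\mathcal{SROIQ}$ is decidable in 2NExpTime for chain-free $\mathcal{SROI}$ ontologies, and in 3NExpTime for arbitrary $\mathcal{SROI}$ ontologies. The canonical ontology is computable in doubly and triply exponential time, respectively.*

Theorem 3 follows from Theorems 14 and 17.

## 7 Ontologies with At-Most Restrictions

With axioms T6 in the source, a disjunction can choose between two ways of merging the data. A Horn ontology cannot in general try both, because a merge cannot be undone.

We exploit this as follows. The data describes a sequence of configurations of a Turing machine. One alternative merges the configurations at positions $2t$ and $2t+1$ and checks the step between them. The other does the same for $2t+1$ and $2t+2$. If the machine halts, its run has finitely many configurations, and a Horn ontology can store them all in concept names. If it does not halt, every Horn ontology confuses two of them.

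**Lemma 18.** *From a deterministic Turing machine $M$ one can compute an $\mathcal{ALCF}$ ontology $\mathcal O_M$ with one non-Horn axiom such that the following hold. If $M$ halts on the empty tape, then $\mathcal O_M$ has a rewriting in Horn-$\mathcal{ALCF}$. Otherwise it has no rewriting in Horn-$\mathcal{SROIQ}$.*

Here it is halting that corresponds to rewritability. Hence the non-rewritable ontologies are not recursively enumerable, and this yields all parts of Theorem 4.

## 8 Related Work

The problem we study is due to Kaminski and Cuenca Grau [2015]. Their method is incomplete, but its rewritings have polynomial size, whereas ours can be much larger. Kaminski et al. [2016] develop related techniques with Datalog as the target.

Bienvenu et al. [2014] connect ontology-mediated queries with constraint satisfaction. Building on the bounded width theorem [Barto and Kozik, 2014], they decide Datalog rewritability of atomic queries in $\mathcal{SHI}$. Feier et al. [2019] treat monadic Datalog and conjunctive queries, and Haga et al. [2020] decide rewritability of atomic queries from $\mathcal{ALC}$ into $\mathcal{EL}_\bot$. Our examples show that none of these criteria captures Horn-$\mathcal{SROIQ}$.

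Lutz and Wolter [2017] show that Horn-$\mathcal{ALCFI}$ is insensitive to unravelling the data, and Proposition 2 is close in spirit to this result. Hernich et al. [2018] compare tractability with Horn rewritability, with and without unique names. Their rewritings must preserve the answers to all conjunctive queries, which excludes $\mathcal O_{\rm ex}$.

Several of our tools are classical. The arc consistency rules and the power structure come from Feder and Vardi [1998], and our random datasets are a simple form of their sparse incomparability construction. Merging along maps is a form of graph folding [Stallings, 1983]. Section 7 uses two ideas of Hartmanis [1967; 1980]: checking the even and odd steps of a computation separately, and deriving non-recursive size gaps from non-enumerability.

## 9 Conclusion and Future Work

We have characterised the $\mathcal{SROI}$ ontologies that have a rewriting in Horn-$\mathcal{SROIQ}$, shown that they can be recognised, and given one algorithm that rewrites them all. We have also shown that qualified at-most-one restrictions in the source rule out any terminating algorithm of this kind.

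Several questions remain. We do not know whether the bounds in Theorem 17 are optimal, and we have not implemented the procedure. It would also be interesting to cover keys and datatypes, and to find tractable tests for selections that extend markability.

## A Proofs for Section 3

**Proof of Proposition 2.** There is a finite $\Sigma$-structure $\mathcal A$ such that $\mathcal O\cup\mathcal D$ is satisfiable iff $\mathcal D\to\mathcal A$ [Bienvenu et al., 2014].

For an interpretation $\mathcal M$, let $P(\mathcal M)$ have as elements the nonempty sets of elements of $\mathcal M$. A set belongs to a concept name if all its members do. A pair $(S,T)$ belongs to $R$ if $R^{\mathcal M}\cap(S\times T)$ has projections $S$ and $T$. Individuals denote the corresponding singletons. The structure $\mathcal A$ has tree duality iff $P(\mathcal A)\to\mathcal A$ [Feder and Vardi, 1998].

Let $\mathcal H$ be a Horn rewriting without T9 and T10, which we may take to be chain-free. Let $\mathcal M$ be a model of $\mathcal H$ and the dataset $\mathcal A$. Then $P(\mathcal M)\models\mathcal H$. Only T3, T6 and T7 need an argument. For $S\subseteq A^{\mathcal M}$, let $T$ be the set of all $R$-successors in $A'$ of members of $S$. This set is a witness for T3, and it is the only possible successor for T6. For T7 with $n\ge2$, the sets $T\setminus\{b\}$ with $b\in T$ are at least $n$ witnesses. Since $P(\mathcal A)\to P(\mathcal M)$, the dataset $P(\mathcal A)$ is satisfiable with $\mathcal H$. Hence $P(\mathcal A)\to\mathcal A$.

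Conversely, suppose that $P(\mathcal A)\to\mathcal A$. Take items 1–3 of Definition 8 over all subsets of $\mathcal A$, omitting the axioms with $\mathsf{Self}$, nominals or $U$. This is a Horn-$\mathcal{ALC}$ ontology. It holds in $\mathcal A$ when $X_S$ denotes $S$. Each of its models maps to $P(\mathcal A)$, by sending an element to the least $S$ such that the element is in $X_S$. So it is a rewriting.

For $\mathcal O_{\rm ex}$, the element $\{0,1\}$ of $P(\mathcal A)$ has an $E$-loop, so $P(\mathcal A)\not\to\mathcal A$. ∎

## B Proofs for Section 4

**Proof of Lemma 6.** Consider the concept names of $\mathcal O$ and $\Sigma$, together with the concepts $\{o\}$, $\exists R.\mathsf{Self}$ and $\exists R.\{o\}$. Here $o$ is an individual of $\mathcal O$ and $R$ is a possibly inverse role over $\mathcal O$ and $\Sigma$. The *type* of an element is the set of these concepts that it satisfies. The *profile* of a model records the type of each individual of $\mathcal O$ and which concept names are nonempty.

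For each profile $\pi$ of a model of $\mathcal O$, let $\mathcal B_\pi$ be the union of the images of $\mathcal I^\circ$ under the type map, over all models $\mathcal I$ of $\mathcal O$ with profile $\pi$.

*Property (c).* The first two statements hold because every type is realised in a model. Exactly one type $t$ in $\mathcal B_\pi$ contains $\{o\}$. If $(t,t)\in R$, then $o$ has an $R$-loop, so $t\in R^\circ$. If $(t',t)\in R\cap R'$, then $t'$ contains $\exists R.\{o\}$ and $\exists R'.\{o\}$, so $R$ and $R'$ do not conflict. As conflicts are preserved by inverting both roles, $t$ is thin.

*Property (a).* The direction from left to right is immediate. Conversely, let $\mathcal D$ have no clash and let $h\colon\mathcal D^\circ\to\mathcal B_\pi$. We may assume that $\mathcal D$ has an element.

For each element $x$ of $\mathcal D$, take a separate model with profile $\pi$ and an element $d_x$ of type $h(x)$ in it. The named parts of these models are isomorphic, so we can glue the models along them. Every element keeps its type. The roles on any connected pair are those that the pair has in one of the models. All the models have the same nonempty concept names. Hence the result satisfies $\mathcal O$.

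Interpret $x$ as $d_x$. This agrees with the interpretation of the individuals of $\mathcal O$, and all unary facts hold. A fact $R(x,y)$ holds if $x=y$ or if $d_x$ or $d_y$ is named, because types record such edges. For each remaining fact, add $(d_x,d_y)$ to $R$ and its super-roles. These pairs join unnamed elements of different models and previously carried no role.

Axioms T2 and T4 still hold, since $h(x)$ and $h(y)$ are the types at the ends of an $R$-edge in some model. A violation of T10 would come from a clash in $\mathcal D$, or from a single fact whose role is empty in all models of $\mathcal O$. Both are impossible. Axioms T5 hold by construction, and the other axioms are unaffected.

*Property (b).* Replace each $\mathcal B_\pi$ by its core, that is, a smallest retract. Then repeatedly discard a structure that maps to another one. This establishes (b) and preserves (a) and (c).

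*Complexity.* There are exponentially many types and profiles. Each element and tuple of $\mathcal B_\pi$ is determined by a satisfiability test for a polynomial-size sentence of two-variable logic with equality. Such tests are in NExpTime [Grädel et al., 1997]. Cores and homomorphisms can be found by exhaustive search in doubly exponential time. ∎

## C Proofs for Section 5

**Proof of Lemma 10.** Suppose that $\mathcal O\cup\mathcal D$ is satisfiable. Then $\mathcal D$ has no clash and there is $h\colon\mathcal D^\circ\to\mathcal B_i$. Add an isolated element if $\mathcal D$ has none. Identify $x$ and $y$ whenever $h(x)=h(y)$ is thin. Interpret $X_S$ as $h^{-1}(S)$. Interpret $F_f$ as the union of the roles inducing $f$, together with the identity on $X_S$ if $f$ is the identity on $S$.

Items 1–3 hold because $h$ is a homomorphism. In particular, a new $R$-loop arises only at a thin value $a$ with $(a,a)\in R$, and then $a\in R^\circ$. A clash in the quotient would have thick values at both ends and would thus be a clash in $\mathcal D$. This gives item 4. For item 5, every $F_f$-successor in $X_T$ of an element $x\in X_S$ has the thin value $f(h(x))$, so there is at most one.

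Conversely, let $\mathcal J$ be a model of $\mathsf{Hor}_\Sigma(\mathcal O)\cup\mathcal D$. Then $\mathcal D$ has no clash and $B\neq\emptyset$, so we may assume that $\mathcal D$ has an element. Take as nodes the images in $\mathcal J$ of the elements of $\mathcal D$. Let $\lambda(v)$ be the least $S$ with $v\in X_S$, which is a domain by item 1.

If $(v,w)\in R$, then item 3 gives $\lambda(v)\subseteq\exists R.\lambda(w)$ and $\lambda(w)\subseteq\exists R^-.\lambda(v)$. So $R$ induces a link from $\lambda(v)$ to $\lambda(w)$. The same argument for $U$ shows that all labels have the same support. For each role fact whose ends are distinct in $\mathcal J$, add the corresponding edge and its inverse. Item 5 ensures (N1) and (N2).

Let $s$ be a solution of this network. By item 2, it respects all unary predicates of $\mathcal D^\circ$. If both ends of an $R$-fact denote $v$, then $s(v)\in R^\circ$, and so $(s(v),s(v))\in R$. Thus $s$ yields a homomorphism from $\mathcal D^\circ$ to a template, and Lemma 6(a) applies. ∎

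For Lemma 11 we need a general way of building models. Let $\mathcal M$ be an interpretation. An *$\mathcal M$-graph* is a possibly infinite set of nodes $x$, each labelled by a nonempty set $\ell(x)$ of elements of $\mathcal M$. Some pairs of nodes carry a relation $r(x,y)$ with projections $\ell(x)$ and $\ell(y)$. We require that $r(y,x)=r(x,y)^{-1}$ and that $r(x,x)$ is the identity on $\ell(x)$.

The graph is *folded* if $y=z$ whenever $r(x,y)$ and $r(x,z)$ are the same function. It is *saturated* if every function from a label $\ell(x)$ into $\mathcal M$ equals $r(x,y)$ for some $y$.

**Lemma 19.** *Let $\mathcal M$ be a model of a chain-free Horn ontology $\mathcal H$. Every folded $\mathcal M$-graph maps, preserving $\ell$ and $r$, into a saturated $\mathcal M$-graph $\mathcal N$ that has exactly one node for each singleton label and is a model of $\mathcal H$ under the following interpretation:*
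$$x\in A^{\mathcal N}\iff\ell(x)\subseteq A^{\mathcal M},\qquad (x,y)\in R^{\mathcal N}\iff r(x,y)\text{ is defined and }r(x,y)\subseteq R^{\mathcal M},$$
*and $o^{\mathcal N}$ is the node labelled $\{o^{\mathcal M}\}$.*

*Proof.* For each element $m$ of $\mathcal M$, add a node $m$ with label $\{m\}$ and identify all nodes having this label with it. Set $r(x,m)=\ell(x)\times\{m\}$ for every node $x$. This is the only relation with the required projections, so existing relations are preserved. The graph remains folded: a constant function has a unique target, and a non-constant function involves only old nodes with non-singleton labels.

Now repeat the following step $\omega$ times. For each node $x$ and each function $g$ on $\ell(x)$ that is not yet of the form $r(x,y)$, add a node $y$ with $\ell(y)=g(\ell(x))$ and $r(x,y)=g$. Connect $y$ to itself and to the nodes $m$ as above. The function $g$ is neither constant nor the identity. Hence $g^{-1}$ differs from all other relations leaving $y$, and no $r(m,y)$ is a function. So the graph remains folded, and the limit $\mathcal N$ is saturated.

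We check the axioms of $\mathcal H$.

- Horn axioms T1 hold because labels are nonempty and the axioms hold at each member of a label.
- T2 and T4 hold because $r(x,y)$ has projections $\ell(x)$ and $\ell(y)$.
- T5 is immediate, and T10 holds because $r(x,y)$ is nonempty.
- T8 holds because nodes with singleton labels are unique, and T9 holds because $r(x,x)$ is the identity.
- For T11, if $A^{\mathcal N}$ is nonempty then so is $A^{\mathcal M}$, and hence $C$ holds everywhere in both interpretations.
- For T7, let $x\in A^{\mathcal N}$. For each $m\in\ell(x)$, choose distinct witnesses $g_1(m),\dots,g_n(m)$ in $\mathcal M$. The functions $g_i$ are distinct, so saturation gives $n$ distinct witnesses for $x$. T3 is the case $n=1$.
- For T6, let $y,z\in A'^{\mathcal N}$ be $R$-successors of $x\in A^{\mathcal N}$. Both $r(x,y)$ and $r(x,z)$ must be the function sending each $m\in\ell(x)$ to its unique $R$-successor in $A'^{\mathcal M}$. Since $\mathcal N$ is folded, $y=z$. ∎

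**Proof of Lemma 11.** Let $\mathcal H$ be a Horn rewriting, which we may take to be chain-free. By (∗), Lemma 6(a) and compactness, every model $\mathcal I$ of $\mathcal H$ has no clash and satisfies $\mathcal I^\circ\to\mathcal B_j$ for some $j$.

**Step 1.** For each template $\mathcal B_i$, we construct a model $\mathcal M_i$ of $\mathcal H$ and nonempty sets $[a]$ of its elements, one for each $a$ in $\mathcal B_i$, with the following properties.

- **(M1)** Every unary predicate that holds of $a$ holds in $\mathcal M_i^\circ$ of all members of $[a]$.
- **(M2)** $[a]$ is a singleton iff $a$ is thin. Distinct thin elements have distinct singletons.
- **(M3)** If $(a,b)\in R$ for a $\Sigma$-role $R$, then every member of $[a]$ has an $R$-successor in $[b]$. If moreover $b$ is thick, some member of $[a]$ has two.

Build a dataset $\mathcal D_i$ with one copy of each thin element and $n$ copies of each thick element. Each copy of $a$ receives the concept names of $a$, and an $R$-loop if $a\in R^\circ$. The copy of the element of $o^\circ$ is equated with $o$.

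For each unordered pair of distinct copies $x,y$, say of $a,b$, consider the $\Sigma$-roles $R$ with $(a,b)\in R$. If $a$ or $b$ is thin, assert $R(x,y)$ for all of them. Otherwise assert it for one of them, if there is any, chosen independently and uniformly at random. By Definition 5 and Lemma 6(c), $\mathcal D_i$ has no clash and $\mathcal D_i^\circ\to\mathcal B_i$.

For large $n$, some outcome has the following two properties whenever $(a,b)\in R$.

(i) Any two copies of $b$, possibly equal, have a common $R$-predecessor among the copies of $a$.

(ii) If one set contains at least a $1/|B|$ fraction of the copies of $a$, and another contains at least that fraction of the copies of $b$, then some $R$-fact leads from the first set to the second.

Indeed, both are immediate if $a$ or $b$ is thin. Otherwise each relevant fact is present with probability at least some $\varepsilon>0$ that does not depend on $n$. The failure probabilities are then at most $n^2(1-\varepsilon^2)^{n-2}$ and $4^n(1-\varepsilon)^{\Omega(n^2)}$, and both tend to zero.

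Let $\mathcal M_i$ be a model of $\mathcal H\cup\mathcal D_i$, and let $[a]$ consist of the elements denoted by copies of $a$. Property (M1) is clear. The first part of (M3) follows from (i) for $R^-$.

Take $h\colon\mathcal M_i^\circ\to\mathcal B_j$, and let $e(a)$ be a most frequent value of $h$ on the copies of $a$. By (ii) and (M1), $e$ is a homomorphism $\mathcal B_i\to\mathcal B_j$. By Lemma 6(b), it is an automorphism. In particular, distinct thin elements have distinct singletons.

Suppose that $b$ is thick and $[b]=\{m\}$. If $(b,b)\in R$ and $b\notin R^\circ$, then $m$ has an $R$-loop by (i). So $e(b)\in R^\circ$, which is impossible for an automorphism. If $(b,b')$ is a clash, then by (i) the element $m$ forms a clash with a copy of $b'$, which is also impossible. This proves (M2). The second part of (M3) now follows from (i).

**Step 2.** Fix a simple network with support $I$. The product $\mathcal M=\prod_{i\in I}\mathcal M_i$ is a model of $\mathcal H$. For $S\subseteq B$, let $[S]$ be the set of tuples $m$ such that each $m_i$ lies in $[a]$ for some $a\in S$ from $\mathcal B_i$. For a link $\rho$ from $S$ to $T$ induced by $R$, let $\rho^R$ be the product, over $i\in I$, of the relations
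$$\bigcup_{(a,b)\in\rho\text{ in }\mathcal B_i}R^{\mathcal M_i}\cap([a]\times[b]).$$
By (M3), the projections of $\rho^R$ are $[S]$ and $[T]$.

Suppose that $\rho^R$ is a function. All its factors are nonempty, so they are functions too. By (M3), $T$ has only thin elements, and then $\rho$ is a function by (M2). So $\rho$ is a map, and the factors send each $[a]$ onto the singleton $[\rho(a)]$. By (M2), it follows that $S$ and $\rho^R$ determine $\rho$, and that $\rho^R$ is an identity only if $\rho$ is.

Turn the network into an $\mathcal M$-graph by setting $\ell(x)=[\lambda(x)]$. For each pair of mutually inverse edges, choose one of them, $(x,\rho,y)$, and a role $R$ inducing $\rho$, and set $r(x,y)=\rho^R$. This is well defined because the network is simple. The graph is folded by (N1), (N2) and the previous paragraph. Let $\mathcal N$ be the model given by Lemma 19, and take $h\colon\mathcal N^\circ\to\mathcal B_j$.

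**Step 3.** We show by induction on $S\in\mathcal S$ that $\ell(x)\subseteq[S]$ implies $h(x)\in S$, for every node $x$ of $\mathcal N$.

The cases $\emptyset$, $B$ and intersection are immediate. If $S$ is a unary relation of $\mathcal B$, then by (M1) the corresponding predicate holds of $x$ in $\mathcal N^\circ$.

Let $S=\exists R.T$ for a $\Sigma$-role $R$. By (M3), there is a function $g\colon\ell(x)\to[T]$ contained in $R^{\mathcal M}$. By saturation, $x$ has an $R$-successor $y$ with $\ell(y)\subseteq[T]$. Then $h(y)\in T$ by induction, and so $h(x)\in S$.

Let $S=\exists U.T$. Since $[S]$ is nonempty, so is $[T]$. A node labelled by a singleton from $[T]$ is mapped into $T$ by induction. So $T$ meets $\mathcal B_j$, and $h(x)\in S$.

Thus $h$ gives each node $x$ of the network a value in $\lambda(x)$. It also preserves the role chosen for each edge. Hence it yields a solution. ∎

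**Proof of Lemma 13.** Fix a support $I$. All networks in this proof have support $I$. A *candidate* is a family of possibly empty sets $\sigma(S)\subseteq S$, all within one template, that satisfies (S1). A solution $s$ is *within* $\sigma$ if $s(x)\in\sigma(\lambda(x))$ for all $x$.

In Steps 1–3, we assume that every simple network has a solution and construct a selection.

**Step 1: every simple network $\mathcal W_0$ has a solution within some candidate.** List the loose links with support $I$ as $\rho_1,\dots,\rho_q$, where $\rho_t$ goes from $S_t$ to $T_t$. Construct $\mathcal W_t$ from more than $|B|^{|\mathcal W_{t-1}|}$ disjoint, linearly ordered copies of $\mathcal W_{t-1}$. Add an edge $(x,\rho_t,y)$ and its inverse whenever $x$ has label $S_t$, $y$ has label $T_t$, and $x$ lies in an earlier copy than $y$. Since $\rho_t$ is loose, $\mathcal W_t$ is a simple network.

Any solution of $\mathcal W_t$ agrees on two of the copies. It therefore restricts to a solution $s$ of $\mathcal W_{t-1}$ such that $(s(x),s(y))\in\rho_t$ for *all* nodes $x,y$ with labels $S_t,T_t$. Further restriction preserves this property. Starting from $\mathcal W_q$, we obtain a solution of $\mathcal W_0$ whose sets of values form a candidate.

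**Step 2: a candidate satisfying (S2) for simple blocks.** Call a candidate *universal* if every simple network has a solution within it. There are finitely many candidates. If each had a counterexample, the disjoint union of these would contradict Step 1. So there is a universal candidate $\sigma$, and we choose it minimal under inclusion. One-node networks show that its sets are nonempty.

By minimality, for each $T$ and $b\in\sigma(T)$ there is a simple network in which every solution within $\sigma$ gives the value $b$ to some node labelled $T$. Let $\mathcal W$ be the disjoint union of these networks.

Let $\mathcal K$ be a simple block. For each pair $(x,f)$ as in (S2), take a separate copy $\mathcal W_{x,f}$ of $\mathcal W$. Consider all ways of choosing, in each $\mathcal W_{x,f}$, a node $y_{x,f}$ labelled by the range of $f$. For each such choice, add a fresh copy of $\mathcal K$ with the edges $(x,f,y_{x,f})$ and their inverses. These inverses do not carry maps, so the result is a simple network.

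Take a solution within $\sigma$. For any values $c(x,f)$, some choice consists of nodes $y_{x,f}$ with exactly these values. The corresponding copy of $\mathcal K$ has the solution required by (S2).

**Step 3: arbitrary blocks.** Let $\mathcal K$ be a block with $m$ pairs of mutually inverse edges, and fix values $c(x,f)$. By (N2), no edge is its own inverse. Choose an odd prime $p>|B|$. Assign to each pair its own unit vector in $\mathbb Z_p^m$. Let $u_e$ be this vector for one edge $e$ of the pair, and its negative for the other.

Form the network with nodes $(x,g)$, for $x$ in $\mathcal K$ and $g\in\mathbb Z_p^m$, and edges $((x,g),f,(y,g+u_e))$, for $e=(x,f,y)$ in $\mathcal K$. The vectors $u_e$ are nonzero and pairwise distinct, so this network is simple. Let $\mathcal K'$ be one of its connected components, with labels and values $c$ inherited from $\mathcal K$. It is a simple block, and every node and edge of $\mathcal K$ has a preimage in it.

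The translations that preserve $\mathcal K'$ form a $p$-group $G$. This group acts transitively on the nodes of $\mathcal K'$ over any fixed $x$. It also acts on the set of solutions of $\mathcal K'$ that meet the requirements of (S2). This set is nonempty by Step 2. It has at most $|B|<p$ members, since a solution of a block is determined by one value. All orbits have size a power of $p$, so the action is trivial. Hence such a solution does not depend on $g$, and it gives the required solution of $\mathcal K$. Thus $\sigma$ is a selection.

**Step 4: from selections to solutions.** Let $\sigma$ be a selection and consider any network. Define the *weight* of a domain as its size plus the number of its thick elements. Reversible maps preserve weight, and irreversible maps strictly decrease it.

The edges carrying reversible maps partition the network into blocks. We solve these within $\sigma$ in order of increasing weight. Consider a pair $(x,f)$ as in (S2) for the current block. By (N1), there is at most one edge $(x,f,y)$. If there is one, then $y$ already has a value, which we take as $c(x,f)$. Otherwise we choose $c(x,f)$ arbitrarily. Now (S2) solves the block. In the end, all edges carrying maps or their inverses are satisfied, and (S1) takes care of the loose links. ∎

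**Proof of Corollary 15.** One direction of equisatisfiability follows from Lemma 10. For the other, consider a model of items 1–4 and $\mathcal D$. Define labels $\lambda(v)$ as in the proof of Lemma 10, and let $I$ be their support.

Take one node for each domain with support $I$, and one edge for each link between these domains that is not an identity map. A map determines its range, so (N1) holds. The hypothesis gives (N2). By Theorem 14, this network has a solution $s$, which trivially respects identity maps as well. Then $v\mapsto s(\lambda(v))$ maps $\mathcal D^\circ$ to a template. ∎

## D Proofs for Section 6

**Proof of Lemma 16.** Condition (S1) is checked directly. Suppose that a block $\mathcal K$ and values $c$ violate (S2). Fix a root $x_0$ and a spanning tree. Each $a\in\lambda(x_0)$ extends uniquely along the tree to an assignment $s_a$. Each $s_a$ fails on some non-tree edge, or on a single requirement $s_a(x)\in\sigma(\lambda(x))$ or $f(s_a(x))=c(x,f)$.

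Keep one such witness for each $a$, together with the tree paths from the root to the nodes involved. The resulting block still violates (S2). It has $O(|B|)$ distinguished nodes, namely the root, the nodes of the witnesses and the branching nodes. These are joined by $O(|B|)$ unbranched paths and at most $|B|$ further edges. At most $|B|$ values of $c$ matter.

A nondeterministic machine guesses the distinguished nodes, their labels, the further edges and the relevant values of $c$. It then guesses each path one edge at a time, using only reversible maps that are not identities. For each path it stores the first map, the last map and the composed bijection. At an inner node, (N1) just says that consecutive maps are not mutually inverse. Finally, the machine checks (N1) and (N2) at the distinguished nodes and verifies that every $s_a$ fails.

With read-only access to $\sigma$ and the lists of domains and links, the machine uses space polynomial in $|B|$. It can therefore be simulated deterministically in time $2^{\mathrm{poly}(|B|)}$. ∎

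**Proof of Theorem 17.** For chain-free $\mathcal O$, the set $B$ has exponential size. There are at most $2^{|B|}$ domains and $2^{|B|^2}$ links. Hence the templates, domains, links and $\mathsf{Hor}_\Sigma(\mathcal O)$ can be computed in doubly exponential time. By Theorem 14, it suffices to guess a selection for each support and verify it using Lemma 16. Eliminating role chains adds one exponential. ∎

## E Proofs for Section 7

**Proof of Lemma 18.** We first encode the run of $M$. We use a finite alphabet with a blank letter $\square$, a set of *initial* letters that excludes $\square$, an initial letter $\gamma_0$, and two binary relations $V$ and $W$.

A *word* is an infinite sequence of letters that is eventually blank and has all consecutive pairs in $V$. A *row* is a word that begins with an initial letter. A row $u'$ *follows* $u$ if the letters of $u$ and $u'$ at each position are related by $W$. We need the following properties.

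- **(R1)** $(\square,\gamma)\in V$ iff $\gamma=\square$. No pair in $V$ has an initial second component.
- **(R2)** Exactly one row $u_0$ begins with $\gamma_0$. There are rows $u_1,u_2,\dots$, all different from $u_0$, such that $u_{t+1}$ is the only row that follows $u_t$.
- **(R3)** If $M$ halts, there are finitely many distinct rows $u_t$. Otherwise they are pairwise distinct.

This is a standard encoding. Let $M$ work on a one-way infinite tape, never write the empty symbol, never re-enter its start state, and count its steps. Let halting configurations repeat forever. A letter is a triple of consecutive cell contents, including the state at the scanned cell, in which an empty cell is followed only by empty cells. Initial letters start with a left border symbol, $\square$ consists of three empty cells, and $\gamma_0$ starts the initial configuration. The relation $V$ expresses that triples overlap. The relation $W$ says that the middle cell of the second triple is the one that $M$ computes from the first.

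**The ontology.** Let $i,j$ range over $\mathbb Z_4$ and $k$ over $\{0,1\}$, and write $K_j$ for $K_{j\bmod2}$. The roles are $N,P_0,\dots,P_3$. The axioms of $\mathcal O_M$ are as follows.

- **(A1)** $\top\sqsubseteq K_0\sqcup K_1$.
- **(A2)** $K_0\sqcap K_1\sqsubseteq\bot$; and $K_k\sqsubseteq\forall R.K_k$ and $\exists R.K_k\sqsubseteq K_k$ for each role name $R$.
- **(A3)** $\top\sqsubseteq{\le}1\,N.\top$; $\ L_{j,\gamma}\sqsubseteq C_j$; $\ C_j\sqsubseteq\forall N.C_j$; $\ C_j\sqsubseteq\forall P_i.\bot$; $\ L_{j,\square}\sqsubseteq\exists N.L_{j,\square}$; and $L_{j,\gamma}\sqcap L_{j,\gamma'}\sqsubseteq\bot$ for $\gamma\ne\gamma'$.
- **(A4)** $C_j\sqcap C_{j+1}\sqsubseteq K_j$; $\ C_j\sqcap C_{j+2}\sqsubseteq\bot$; $\ L_{j,\gamma}\sqcap L_{j+1,\gamma'}\sqsubseteq\bot$ for $(\gamma,\gamma')\notin W$; and $\exists P_j.C_i\sqsubseteq K_{j+1}$ for $i\notin\{j,j+1\}$.
- **(A5)** $K_k\sqcap L_{j,\square}\sqsubseteq G^k_{j,\square}$; $\ L_{j,\gamma}\sqcap\exists N.G^k_{j,\gamma'}\sqsubseteq G^k_{j,\gamma}$ for $(\gamma,\gamma')\in V$; and $G^k_{j,\gamma}\sqsubseteq G^k_j$ for initial $\gamma$.
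- **(A6)** $G^k_{0,\gamma_0}\sqsubseteq Z^k_0$; $\ Q^k_{j+1}\sqsubseteq Z^k_j\sqcap Z^k_{j+1}$; and $G^k_{j+1}\sqcap\exists P_j^-.\exists P_j.Z^k_j\sqsubseteq Q^k_{j+1}$.
- **(A7)** $\exists P_j.Q^k_{j+1}\sqsubseteq{\le}1\,P_j.Z^k_j$ for $j\equiv k\pmod 2$.
- **(A8)** $E\sqsubseteq K_k$ for every concept name $E$ with superscript $k$.

To normalise (A5)–(A7), we name each existential subconcept on the left by a new name with superscript $k$, to which (A8) also applies. Inverse roles disappear by using T4. So $\mathcal O_M$ is in $\mathcal{ALCF}$. Datasets may use all its predicates.

We call $K_0$ and $K_1$ *keys*. By (A2), a key holds throughout a connected component or nowhere in it. An element *spells* a word *in track $j$* if the infinite $N$-path starting at it carries the letters of this word in the concepts $L_{j,\gamma}$. Intuitively, $G^k_j$ marks the elements that spell a row. The name $Q^k_j$ marks those reached from $u_0$ through common $P_i$-predecessors.

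**Case 1: $M$ halts.** We use fresh names $Y_{j,v,w}$, where $(v,w)$ is obtained from some $(u_t,u_{t+1})$ by deleting equally many first letters. There are finitely many such pairs. Let $\mathsf{Sp}_j(u)$ be the concept that lists the letters of $u$ in track $j$ along an $N$-path, up to the first $\square$. Let $\mathcal H$ consist of (A2)–(A8) and the following axioms.

- **(B1)** A copy of (A5) and (A6) with superscript $*$, omitting the conjunct $K_k$.
- **(B2)** $Z^*_j\sqcap\exists P_j^-.\bigl(\exists P_j.Q^*_{j+1}\sqcap\exists P_j.(Z^*_j\sqcap\mathsf{Sp}_j(u_t))\bigr)\sqsubseteq Y_{j,u_t,u_{t+1}}$.
- **(B3)** $Z^*_j\sqcap\exists P_j^-.\exists P_j.(Z^*_j\sqcap Y_{j,u_t,u_{t+1}})\sqsubseteq Y_{j,u_t,u_{t+1}}$.
- **(B4)** $Y_{j,\gamma v,\gamma'w}\sqsubseteq\forall N.Y_{j,v,w}$.
- **(B5)** $Y_{j,v,w}\sqcap E\sqsubseteq K_{j+1}$. Here $E$ is any $L_{j,\gamma}$ such that $v$ does not begin with $\gamma$, any $L_{j+1,\gamma}$ such that $w$ does not begin with $\gamma$, or any $Y_{j,v',w'}$ with $(v',w')\neq(v,w)$.

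After normalisation, $\mathcal H$ is in Horn-$\mathcal{ALCF}$. In (B5) the fresh names occur only on the left, so we may always interpret them minimally subject to (B1)–(B4). Then $G^*_{j,\gamma}$ holds exactly of the elements that spell, in track $j$, a word beginning with $\gamma$.

*Every model of $\mathcal O_M$ expands to a model of $\mathcal H$.* We need only check (B5), and only in components with key $K_k$ where $k\equiv j$. There, each starred name is contained in its version with superscript $k$. We show by induction that every member of $Y_{j,v,w}$ spells $v$ in track $j$ and $w$ in track $j+1$. The left-hand side of (B5) is then empty.

In an application of (B2), axiom (A7) makes the three $P_j$-successors equal. This element spells $u_t$ in track $j$ and some row in track $j+1$. By (A4) and (R2), that row is $u_{t+1}$. In an application of (B3), the successor already in $Y_{j,u_t,u_{t+1}}$ belongs to $G^*_{j+1}$ and hence to $Q^*_{j+1}$. So (A7) again makes the successors equal. The case of (B4) is immediate.

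*Every model of $\mathcal H$ maps to a model of $\mathcal O_M$, preserving the predicates of $\mathcal O_M$.* Components with a key already satisfy $\mathcal O_M$. Consider a component without a key. By (A8), all names with superscript $0$ or $1$ are empty in it. By (A4), each element belongs to at most one $C_j$; we call this $j$ its *track*. Also by (A4), a $P_j$-successor has track $j$, track $j+1$ or no track. We use three facts.

**(F1)** A member of $Y_{j,v,w}$ spells $v$ in track $j$ or spells $w$ in track $j+1$. If this word is a row, then the element is in $Z^*_j$.

By minimality, the element is reached by an $N$-path from $Z^*_j$, so it spells a word in one of these tracks. Axioms (B4) and (B5) determine this word. The second statement holds because (B4) never produces a pair of rows.

**(F2)** Every $z\in Q^*_{j+1}$ belongs to some $Y_{j,u_t,u_{t+1}}$, and hence spells $u_{t+1}$.

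We use induction on the derivation. The element $z$ shares a $P_j$-predecessor with some $y$ that was placed in $Z^*_j$ earlier. If this was because $y\in Q^*_{j+1}$, then (B3) applies. Otherwise $y\in Q^*_j$, or $j=0$ and $y\in G^*_{0,\gamma_0}$. In both cases $y$ spells some $u_t$ in track $j$, and (B2) applies.

**(F3)** If $Y_{j,u_t,u_{t+1}}$ is nonempty in the component, then it meets $Q^*_{j+1}$ there. This is because its first member comes from (B2).

A *mark* is a name $Y_{j,v,w}$ with $j$ even. By (F1) and (B5), each element has at most one mark. Identify the elements of the component that have the same mark, and write $\bar x$ for the class of $x$. Interpret the roles and the names $L_{j,\gamma}$ and $C_j$ by their images. Let $K_0$ hold everywhere, and let $K_1$ and all names with superscript $1$ be empty. Interpret $G^0$, $Z^0$ and $Q^0$ by the images of their starred versions, and the normalisation names by the concepts they abbreviate.

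Identified elements have $N$-successors with equal marks and have no $P_i$-successors. Their letters are prescribed by their common mark, and their tracks lie in $\{j,j+1\}$ for one even $j$. It follows that (A1)–(A4) and (A8) hold. Identified elements of the same track spell the same word, so they belong to the same names $G^*$. Since $N$ preserves tracks, (A5) holds as well. For the remaining axioms we need one more fact.

**(F4)** If $y$ is a $P_j$-successor and $\bar y\in Z^0_j$, then $y\in Z^*_j$.

Let $y'\in Z^*_j$ be another member of $\bar y$. Since $y'$ spells a row, (F1) gives $y\in Z^*_i$, where $i$ is the even index of the common mark. If $j$ is even, then $i=j$ and we are done. If $j$ is odd, then the tracks $j$ and $j+1$ are never identified, so $y$ and $y'$ have the same track.

- If this track is $j$, then $i=j-1$, and $y\in Z^*_{j-1}$ forces $y\in Q^*_j$.
- If it is $j+1$, then $i=j+1$ and $y'\in Q^*_{j+1}$. By (F2), both elements spell a row other than $u_0$. So $y\in Z^*_{j+1}$ forces $y\in Q^*_{j+1}$.

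In both cases $y\in Z^*_j$, which proves (F4).

The first two axioms of (A6) are preserved by taking images. For the third, let $y,z$ be $P_j$-successors of one element, with $\bar y\in Z^0_j$ and $\bar z\in G^0_{j+1}$. By (F4), $y\in Z^*_j$. If $z$ has track $j+1$, then $z\in G^*_{j+1}$ and so $z\in Q^*_{j+1}$. Otherwise $j$ is even and $z$ is marked with a pair of rows, so $\bar z\in Q^0_{j+1}$ by (F3).

For (A7), let $j$ be even and let $x$ have a $P_j$-successor $z$ with $\bar z\in Q^0_{j+1}$. By (F2) and (F4), $z$ has a mark $Y_{j,u_t,u_{t+1}}$ and lies in $Z^*_j$. By (F4) and (B3), every $P_j$-successor $y$ of $x$ with $\bar y\in Z^0_j$ has the same mark. So $\bar y=\bar z$.

Hence $\mathcal H$ is a rewriting of $\mathcal O_M$.

**Case 2: $M$ does not halt.** Suppose that $\mathcal H$ is a Horn rewriting, which we may take to be chain-free. Let $\mathcal D_n$ contain, for each $t\le n$, an $N$-path $a_{t,0},a_{t,1},\dots$ that carries $u_t$ in track $t\bmod4$ up to its first $\square$. For each $t<n$, it also contains an individual $c_t$ with $P_{t\bmod4}$-edges to $a_{t,0}$ and $a_{t+1,0}$.

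For each $k$, the dataset $\mathcal D_n\cup\{K_k(a_{0,0})\}$ is satisfiable with $\mathcal O_M$. To see this, extend all paths with blanks. Identify paths $t$ and $t+1$ position by position whenever $t<n$ and $t\equiv k\pmod2$. Let $K_k$ and all names with superscript $k$ hold everywhere. So both datasets have models satisfying $\mathcal H$. Let $\mathcal M$ be the product of two such models, one for each $k$. Let $x_t$ and $y_t$ be the elements of $\mathcal M$ denoted by $a_{t,0}$ and $a_{t,1}$.

We claim that no individual of $\mathcal D_n$ other than $a_{t,0}$ denotes $x_t$. By (∗), it suffices to show that each such equality contradicts $\mathcal O_M$ under at least one key.

- An individual $c_s$ cannot have a track, by (A3).
- Another individual of the same track spells a different word, by (R1) and (R3).
- Tracks $j$ and $j+2$ are disjoint.
- Tracks $j$ and $j+1$ are disjoint under the key $K_{j+1}$.

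In the same way, $y_t$ is not denoted by any $c_s$. Moreover, $y_s\neq y_t$ if $s\neq t$, $s\equiv t\pmod4$, and $u_s,u_t$ have the same first letter.

Let $b$ be the total number of successors required by the axioms T3 and T7 of $\mathcal H$. For each element, choose at most $b$ witnesses for these axioms. Delete all role edges between two distinct elements unless they are joined by a fact of $\mathcal D_n$ or one is a chosen witness of the other. The result is still a model of $\mathcal H\cup\mathcal D_n$.

Colour each index $0<t<n$ by $t\bmod4$, the first letter of $u_t$, the concept names of $x_t$, the concept names of $y_t$, and the roles containing $(x_t,y_t)$. The number of colours does not depend on $n$. For large $n$, some colour therefore has $m>4b+1$ indices. The corresponding $2m$ elements $x_t,y_t$ are distinct, and they have at most $2bm<\binom m2$ chosen witnesses in total. So there are $s\ne t$ of this colour such that no edge joins $x_s$ with $y_t$ and no edge joins $x_t$ with $y_s$.

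Move all roles from $(x_s,y_s)$ to $(x_s,y_t)$, and from $(x_t,y_t)$ to $(x_t,y_s)$. Every element keeps its concept names and its loops. It also keeps its number of neighbours for each combination of connecting roles and concept names. So $\mathcal H$ still holds. The new model satisfies the dataset $\mathcal D'$ obtained from $\mathcal D_n$ by exchanging the $N$-successors of $a_{s,0}$ and $a_{t,0}$.

However, $\mathcal O_M\cup\mathcal D'$ is unsatisfiable. In a model, every $a_{r,0}$ would spell a row, and $a_{s,0}$ would spell $u_t$. Depending on the key, (A5)–(A7) would identify $a_{s,0}$ with $a_{s-1,0}$ or with $a_{s+1,0}$. By (A4), either $u_t$ follows $u_{s-1}$ or $u_{s+1}$ follows $u_t$. Both contradict (R2) and (R3). So $\mathcal H$ is not a rewriting. ∎

**Proof of Theorem 4.** By Lemma 18, $\mathcal O_M$ has a Horn-$\mathcal L$ rewriting iff $M$ halts. This proves statement 1.

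Suppose that statement 2 or 3 fails. Then we can compute from $M$ a finite list of Horn-$\mathcal L$ ontologies that contains a rewriting of $\mathcal O_M$ whenever one exists. It consists of the output of the algorithm, or of all ontologies within the size bound, up to renaming of fresh symbols. Now $M$ does not halt iff each member of the list disagrees with $\mathcal O_M$ on some dataset. This condition is semi-decidable, since satisfiability in $\mathcal{SROIQ}$ is decidable [Horrocks et al., 2006]. Non-halting would thus be semi-decidable, a contradiction. ∎
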